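# Ridge Penalties for Max-Affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies least squares over maxima of affine functions when the only regularization is the ridge penalty on the slopes. Neither the number of hyperplanes nor their steepness is restricted. With penalty weight $1/n$, the estimator attains the minimax rate $n^{-4/(d+4)}$ of Lipschitz convex regression in every dimension $d$, for every sub-Gaussian design, and without logarithmic factors in the sample size $n$. The square is the only power of the slope norm with this property: in high enough dimension, any other power loses a polynomial factor however its weight is chosen. The analysis rests on a new entropy bound for max-affine functions, which also removes the logarithm from the rate of the sieved estimator.

## 1 Introduction

This paper asks what ridge regression does when it may use as many hyperplanes as it likes. The question joins two comparisons made by Balázs, György and Szepesvári (2016). For affine estimates, they compare a slope constraint with a quadratic slope penalty, and look for a penalty weight that does not depend on the distribution. For max-affine estimates, they compare the standard estimator, which has $n$ hyperplanes, with a sieved one, which has $\lceil n^{d/(d+4)}\rceil$. They note that their analysis gives the sieve a better rate, and that only the sieve extends to unbounded domains without loss.

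We show that the penalty can replace both the slope constraint and the sieve. A weight of order $1/n$, as in linear regression, gives the exact minimax rate on unbounded domains (Theorem 1). We also show that this is special to the square. If slope norms are raised to a power $p$, then $p=2$ is the only choice that is optimal in all dimensions (Theorem 3).

After defining the problem (Section 1.1), we review earlier work (Section 1.2) and outline the argument (Section 1.3). Section 2 states the main result, Section 3 treats the other powers, and Section 4 proves the upper bounds.

### 1.1 Penalized max-affine estimators

Let $\mathbb M(L,\rho,\sigma)$ be the set of distributions $\mu$ of pairs $(X,Y)\in\mathbb R^d\times\mathbb R$ such that $Y=f_*(X)+\xi$, where $f_*:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, and
$$\mathbb E\,e^{\|X-\mathbb EX\|^2/\rho^2}\le2,\qquad \mathbb E[e^{t\xi}\mid X]\le e^{t^2\sigma^2/2}\quad\text{for all }t\in\mathbb R .$$
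The *excess risk* of $f$ under the squared loss is $\|f-f_*\|_\mu^2\doteq\mathbb E|f(X)-f_*(X)|^2$. We observe $n\ge2$ independent pairs $(X_i,Y_i)\sim\mu$. We write $\langle\cdot,\cdot\rangle_n$ for the Euclidean inner product on $\mathbb R^n$ divided by $n$, and $\|\cdot\|_n$ for its norm. Inside these, a function stands for its vector of values at the $X_i$.

A *max-affine function* $f(x)=\max_k(a_k^\top x+b_k)$ is given by a finite list of affine *pieces*. A piece is *active* at $x$ if it attains the maximum there. For $p>0$, set $w_p(f)\doteq(\sum_k\|a_k\|^p)^{1/p}$. For $\lambda>0$, we consider
$$f_n\in\operatorname*{argmin}_{f\text{ max-affine}}\ \|Y-f\|_n^2+\lambda\,w_p(f)^p . \tag{1}$$
The intercepts and the length of the list are free. The minimum is attained, because pieces that are active at no $X_i$ can be deleted, which leaves at most $n$ of them. Our results hold for every measurable choice of minimizer. The *ridge estimator* is the case $p=2$.

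The *entropy* $\mathcal H(t,\mathcal F)$ is the logarithm of the least number of balls of radius $t$ that cover $\mathcal F$. We write $\mathcal H_A$ for the supremum norm on a set $A$, and $\mathcal H_n$ for $\|\cdot\|_n$. The Euclidean unit ball is $B$. Positive constants $c,C$ may change between occurrences. They depend only on $d$, $p$ and the parameter $\tau$ introduced below.

### 1.2 Limitations of existing results

No estimator has worst-case expected excess risk of smaller order than $n^{-4/(d+4)}$. This holds already for a uniform design on a convex body with Gaussian noise (Balázs et al., 2015; see also Wang, 2026, Theorem 1). When $L$ and a bounded domain are known, the rate is attained by least squares over a finite cover of the class.

The standard max-affine estimator, with a slope constraint, was analyzed by Lim (2014) and Balázs et al. (2015). Kur, Gao, Guntuboyina and Sen (2020) proved that it is suboptimal for $d\ge5$. Wang (2026) determined its worst-case risk to be of order $\sqrt{\ln(n)/n}$ for $d=4$ and $n^{-2/d}$ for $d\ge5$. Limiting or selecting the number of pieces gives the minimax rate up to logarithmic factors (Balázs et al., 2015; Han and Wellner, 2016). So does the polynomial-time method of Kur and Putterman (2022) for a known design.

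Quadratic slope penalties are used in practice. Bertsimas and Mundru (2021) and Chen and Mazumder (2020) penalize one subgradient per observation. That is a different estimator, since (1) charges a hyperplane only once, however many observations it serves. Closer to (1), Balázs (2026) includes a sum of squared slopes over the pieces. His guarantees allow this term to be zero, and rely instead on a partition that limits the number of pieces and on a penalty on the largest slope. We know of no earlier rate for (1).

### 1.3 Main ideas

The constraint $w_2(f)\le1$ permits at most $s^{-2}$ pieces with slope norm above $s$. The remaining pieces may be arbitrarily many, but they form an $s$-Lipschitz convex function. Balancing the two parts gives entropy of order $t^{-2d/(d+4)}$. This exponent is below $2$ for every $d$, so the entropy integral always converges.

To avoid a logarithm in this bound, we must spend only a constant number of bits per piece at the critical scale. We do so by a packing argument (Lemma 9). It adapts the counting of Macbeath regions and the use of polar volumes by Arya, da Fonseca and Mount (2012, 2017), and their link to the Hilbert metric (Abdelkader and Mount, 2018).

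The noise is handled by chaining with an initial step based on a moment condition, as in Balázs et al. (2016) and Liang, Rakhlin and Sridharan (2015), and by peeling over the penalty, as in van de Geer (2000). One more difficulty is that a single hyperplane could spend the whole penalty budget and extrapolate badly. We exclude this by replacing such a hyperplane with many flatter ones on a thin slab (Lemma 8).

## 2 Excess risk of the ridge estimator

Our main result is the following.

**Theorem 1.** *Let $\mu\in\mathbb M(L,\rho,\sigma)$, and let $f_n$ be the ridge estimator with $\lambda=\tau\rho^2/n$ for some $\tau>0$. Then for all $n\ge2$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\|f_n-f_*\|_\mu^2\le C\max\{L\rho,\sigma\}^2\,n^{-4/(d+4)}\ln^C(e/\gamma),$$
*where $C$ depends only on $d$ and $\tau$.*

The proof is given in Section 4.

Integrating over $\gamma$ gives an expected excess risk of the minimax order. The choice $\lambda=1/n$ corresponds to $\tau=\rho^{-2}$, so this order is reached without knowing $L$, $\rho$ or $\sigma$.

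The weight does not involve the dimension either. If $X$ lies in an affine subspace of dimension $m$, all slopes of $f_n$ are parallel to that subspace, because projecting them keeps the fit and lowers the penalty. The same estimator then has rate $n^{-4/(m+4)}$.

The proof also sharpens the known bounds for the sieve.

**Corollary 2.** *The bound of Theorem 1 holds, with $C$ depending only on $d$, for unpenalized least squares over max-affine functions with at most $\lceil n^{d/(d+4)}\rceil$ pieces and slope norms at most $L$.*

## 3 Other powers of the slope

To compare penalties, we give each power its best deterministic weight:
$$\mathcal E_n(p)\doteq\inf_{\lambda>0}\ \sup_{\mu\in\mathbb M(1,1,1)}\mathbb E\|f_n-f_*\|_\mu^2 .$$
For the rest of the paper, define $q$, $K$ and $\epsilon$ by
$$\frac1q\doteq\frac1p+\frac2d,\qquad K^{1+2\max\{q,2\}/d}\doteq n,\qquad\epsilon\doteq K^{-2/d}.$$
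Here $K$ plays the role of the number of pieces, and $\epsilon^2$ that of the rate. We will use the relations
$$q<p,\qquad (K^{1/p}/\epsilon)^q=K,\qquad K/n=\epsilon^{\max\{q,2\}}\le\epsilon^2. \tag{2}$$

**Theorem 3.** *As $n\to\infty$, the following hold.*

*(a) If $p\ge2$ and $p(d-4)<2d$, then $\mathcal E_n(p)=\Theta(n^{-4/(d+4)})$.*

*(b) If $p(d-4)>2d$, then $\mathcal E_n(p)=\Theta(n^{-4/(d+2q)})$, where $q>2$.*

*(c) If $0<p<2-\frac8{d(d+3)}$, then $\mathcal E_n(p)=\Omega(n^{-4/(d+4)+c})$ for some $c>0$.*

For $d\ge5$, the optimal powers therefore lie in $[2-\frac8{d(d+3)},\,2+\frac8{d-4}]$ and include $2$. These intervals shrink to the single point $2$. The group lasso penalty $p=1$ fails for every $d\ge2$. As $p\to\infty$, the rate in (b) tends to the rate $n^{-2/d}$ of the slope constraint.

The upper bounds are proved in Section 4, and the lower bound in (a) is the minimax bound quoted in Section 1.2. This section proves the other two lower bounds. In our examples, $\|X\|$, $|\xi|$ and the Lipschitz constant are bounded in terms of $d$. A fixed rescaling of $X$ and $Y$ puts all of them in $\mathbb M(1,1,1)$, and changes $\lambda$ and the risk only by constant factors.

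### 3.1 Large weights

We first bound the cost of fitting a paraboloid on a grid. The quadratic terms $\theta_k$ will be needed in Section 3.2.

**Lemma 4.** *Let $1\le m\le d$, let $1/h$ be a sufficiently large integer, and let $Z=h\mathbb Z^m\cap[1,2]^m$. There is a constant $c_0>0$ with the following property. If $F(z)=\max_k(\theta_k\|z\|^2+a_k^\top z+b_k)$ satisfies*
$$\frac1{|Z|}\sum_{z\in Z}\big(F(z)-\|z\|^2\big)^2\le c_0h^4,$$
*then either $\sum_k\|a_k\|^p\ge c_0|Z|$, or some $k$ has $\theta_k>1/2$ and $|b_k|\le C$.*

*Proof.* Call $z$ *good* if $z$ and its neighbours $z\pm he_j$ all belong to $Z$ and have error at most $h^2/4$. For small $c_0$ and $h$, Markov's inequality shows that at least half of $Z$ is good.

Let $k$ be active at a good point $z$. Put $\kappa=1-\theta_k$ and $\phi(x)=\kappa\|x\|^2-a_k^\top x-b_k$. Then $|\phi(z)|\le h^2/4$ and $\phi(z\pm he_j)\ge-h^2/4$. Subtracting gives
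$$|2\kappa z_j-a_{kj}|\le(\kappa+1/2)h,\qquad j=1,\dots,m .$$
If $\kappa<1/2$, this forces $\kappa\ge-1/2$ and $\|a_k\|\le C$, and then $|b_k|\le C$. This is the second alternative.

If $\kappa\ge1/2$, we get $|z_j-a_{kj}/(2\kappa)|\le h$. Hence $k$ is active at no more than $3^m$ good points, and $\|a_k\|\ge2\kappa(1-h)\ge1/2$. When this case occurs at every good point, the first alternative holds. ∎

**Lemma 5.** *Let $0<\lambda_0\le1$. There is a noiseless problem for which $\|f_n-f_*\|_\mu^2\ge c\lambda_0^{4/(d+4)}$ whenever $\lambda\ge\lambda_0$.*

*Proof.* Let $X$ be uniform on the grid $Z$ with $m=d$. Let $f_*$ be the maximum of the tangent planes of $\|x\|^2$ at the points of $Z$. By Lemma 12, some $C\lambda_0^{-d/(d+4)}$ pieces with bounded slopes approximate $f_*$ on $Z$ within $\lambda_0^{2/(d+4)}$. Comparison in (1) gives $w_p(f_n)^p\le C\lambda_0^{-d/(d+4)}$, where $C$ does not depend on $h$. Choose $h=\Theta(\lambda_0^{1/(d+4)})$ so that $c_0|Z|$ exceeds this bound. Lemma 4 with $\theta_k=0$ then shows that the excess risk exceeds $c_0h^4$. ∎

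### 3.2 Small powers

When $p$ is small, one very steep hyperplane can be cheaper than many moderate ones.

**Lemma 6.** *Let $d\ge2$, fix $\delta\in(0,1)$, and put $\lambda_0=n^{-1+\delta}$. For large $n$, there is a noiseless problem such that, whenever $\lambda\le\lambda_0$,*
$$\mathbb E\|f_n-f_*\|_\mu^2\ge c\,n^{-1}\lambda_0^{-2(d-1)/(p(d+3))}.$$

*Proof.* Take the grid with $m=d-1$, where $1/h$ is the largest integer with $\lambda_0|Z|\le h^4$. Then $|Z|=\Theta(\lambda_0^{-(d-1)/(d+3)})$. Define $T$ by $T^p=c_0|Z|/4$.

With probability $1-1/n$, let $X=(z,\|z\|^2/T)$ with $z$ uniform on $Z$. Otherwise let $X=(0,1)$. Let $f_*(z,x_d)$ be the maximum of the tangent planes of $\|z\|^2$ at the points of $Z\cup\{0\}$, so that $f_*(0,1)=0$.

With probability at least $1/4$, the point $(0,1)$ is not sampled and every other support point appears at least $n/(2|Z|)$ times. On this event the single piece $x\mapsto Tx_d$ fits the sample exactly. Hence
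$$w_p(f_n)^p\le T^p<c_0|Z|,\qquad\|f_n-f_*\|_n^2\le\lambda_0T^p\le c_0h^4/4 .$$
Apply Lemma 4 to $F(z)=f_n(z,\|z\|^2/T)$. The first alternative is excluded, so some piece has last slope coordinate above $T/2$ and a bounded intercept. Thus $f_n(0,1)\ge T/2-C$, and the excess risk is at least $cT^2/n$. ∎

The condition in Theorem 3(c) is equivalent to $\frac{2(d-1)}{p(d+3)}>\frac d{d+4}$. So Lemmas 5 and 6, with $\delta$ small enough, prove that part.

### 3.3 Large powers

When $p$ is large, nearly flat hyperplanes are cheap enough to fit the noise. The next example borrows from Kur et al. (2020) the use of a piecewise affine approximation of a paraboloid as the regression function.

**Lemma 7.** *Let $q>2$. For large $n$, there is a problem with $\mathbb E\|f_n-f_*\|_\mu^2\ge c\epsilon^2$ whenever $\lambda\le\epsilon^2/K$.*

*Proof.* Here $d\ge5$ and $p>2$. Split $[0,1]^d$ into $k=h^{-d}$ cubes $Q_j$ of side $h$, where $1/h=\lceil(n/K)^{1/d}\rceil$. Let $s=c_1(K/n)^{1/p}$ with a small constant $c_1$. By (2),
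$$sh^2\le c_1\epsilon,\qquad sn^{-2/d}=c_1\epsilon^2,\qquad\lambda ns^p\le c_1^p\epsilon^2 .$$
Let $\Pi(x)=s\|x\|^2$, and let $f_*$ be the maximum of the tangent planes of $\Pi$ at the centres of the cubes. Then $f_*$ is affine on each cube, and $0\le\Pi-f_*\le Csh^2$ there.

Call the centre and the vertices of a cube its *anchors*. To draw $(X,\xi)$, first choose a cube uniformly. With probability $1/2$, let $X$ be a uniformly chosen anchor of that cube and let $\xi=0$. Otherwise, let $X$ be uniform on the concentric cube of side $h/2$ and let $\xi$ be an independent uniform sign. Put $v=f_n-f_*$. We bound $\langle\xi,v\rangle_n$ from below and from above.

For the lower bound, let $r=c_2n^{-1/d}$. Set $\eta_i=sr^2$ if $\xi_i=1$ and no other sample point is within distance $r$ of $X_i$, and set $\eta_i=0$ otherwise. For a small constant $c_2$ we have $\mathbb P\{\eta_i>0\}\ge1/8$. So with probability at least $1/16$, at least $n/16$ of the $\eta_i$ are positive.

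Let $g$ be the maximum over $i$ of the tangent plane of $\Pi$ at $X_i$, raised by $\eta_i$. Then $g(X_i)=\Pi(X_i)+\eta_i$ and $w_p(g)^p\le Cns^p$. By Chebyshev's inequality, $|\langle\xi,\Pi-f_*\rangle_n|\le C\epsilon/\sqrt n=o(\epsilon^2)$ with probability at least $0.99$. On these two events, (1) gives
$$\begin{aligned}2\langle\xi,v\rangle_n&\ge2\langle\xi,g-f_*\rangle_n-\|g-f_*\|_n^2-\lambda w_p(g)^p\\&\ge\big(c_1c_2^2/8-Cc_1^2-Cc_1^p-o(1)\big)\epsilon^2\ge c\epsilon^2,\end{aligned} \tag{3}$$
provided $c_1$ is small enough.

For the upper bound, let $Z_j$ be the supremum of $\sum_i\xi_i\phi(X_i)$. The sum runs over the $n_j$ noisy observations in $Q_j$, and $\phi$ runs over convex functions on $Q_j$ with $|\phi|\le1$ at the anchors. Such functions take values in $[-3,1]$ and are $C/h$-Lipschitz on the inner cube. By (8) below, their entropy there is at most $Ct^{-d/2}$.

Given the design, Dudley's entropy integral truncated at $n_j^{-2/d}$ bounds the mean of $Z_j\ge0$ by $Cn_j^{1-2/d}$. The Efron–Stein inequality bounds its variance by $Cn_j$. Since $d\ge5$, it follows that $\mathbb EZ_j^2\le C(n/k)^{2-4/d}$.

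Let $t_j$ be the maximum of $|v|$ over the anchors of $Q_j$. Then $\sum_jt_j^2\le Ck\|v\|_\mu^2$. As $v$ is convex on each cube, the Cauchy–Schwarz and Markov inequalities give, with probability at least $0.99$,
$$\langle\xi,v\rangle_n\le\frac1n\sum_jt_jZ_j\le C(n/k)^{-2/d}\|v\|_\mu\le C\epsilon\|v\|_\mu .$$
Together with (3), this yields $\|v\|_\mu\ge c\epsilon$ with probability at least $1/16-0.02$. ∎

For $\lambda_0=\epsilon^2/K$ we have $\lambda_0^{4/(d+4)}=\epsilon^2$. Hence Lemmas 5 and 7 prove the lower bound in Theorem 3(b).

## 4 Proof of the upper bounds

Translations do not affect (1), so assume $\mathbb EX=0$ and $f_*(0)=0$. For Theorem 1, dividing $X$ by $\rho$ and $Y$ by $\max\{L\rho,\sigma\}$ reduces the claim to $\mu\in\mathbb M(1,1,1)$ and $\lambda=\tau/n$.

It thus suffices to prove the following statement for $\mu\in\mathbb M(1,1,1)$, $p\ge2$, $q\ne2$ and $\lambda=\tau\epsilon^2/K$. For every $u\ge1$, the error $v\doteq f_n-f_*$ satisfies
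$$\|v\|_\mu^2\le Cu^C\epsilon^2 \tag{4}$$
*with high probability*, by which we mean probability at least $1-Ce^{-u}$. We first bound the empirical error and the penalty, and then pass to the excess risk. The two main tools, Lemma 8 and Theorem 11, are proved afterwards.

**The empirical error.** Define
$$\|f\|_\omega\doteq\sup_x\frac{|f(x)|}{1+\|x\|^2},\qquad M^2\doteq\frac1n\sum_i(1+\|X_i\|^2)^2,$$
so that $\|f\|_n\le M\|f\|_\omega$. Minkowski's inequality gives $(\mathbb EM^{2u})^{1/u}\le Cu^2$. Hence $M\le Cu$ with high probability.

To build a competitor $g$, let $J$ be the least integer with $2^J\ge2/\epsilon$. For $0\le j\le J$, use Lemma 12 to approximate $f_*$ on $2^jB$ within $4^{j-1}\epsilon$. Let $g$ be the maximum of all these tangent planes and a tangent plane at $0$. The last plane has error at most $2\|x\|$, which is at most $\epsilon\|x\|^2$ outside $2^JB$. Therefore $\|g-f_*\|_\omega\le\epsilon$. Moreover, $g$ has at most $C\sum_j(2^j\epsilon)^{-d/2}\le CK$ pieces, all with slope norm at most $1$.

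Now condition on the design. For $j\ge0$, let $V_j\subset\mathbb R^n$ consist of the vectors $f-f_*$ with $w_p(f)\le2^jK^{1/p}$, each with its empirical mean subtracted. Centring is a contraction that removes constants, so Theorem 11 and (2) give
$$\mathcal H_n(t,V_j)\le CK(2^jM\epsilon/t)^q .$$
Apply Lemma 13 at scale $\epsilon$, with $u+j$ in place of $u$. Take $\delta=0$ if $q<2$, and $\delta=\epsilon^2$ if $q>2$. In both cases (2) shows that the integral term is at most $C(2^jM)^{q/2}\epsilon^2$. The whole bound is then at most $C((2^jM)^q+u)\epsilon^2$.

Restoring the mean adds at most $4\langle\xi,1\rangle_n^2$, which is at most $Cu/n$ with high probability. Take a union bound over $j$, use for each $f$ the least admissible $j$, and apply Young's inequality with $q<p$. With high probability, all max-affine $f$ satisfy
$$4\langle\xi,f-f_*\rangle_n-\|f-f_*\|_n^2\le\lambda w_p(f)^p+Cu^C\epsilon^2 . \tag{5}$$

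Comparing $f_n$ with $g$ in (1) gives
$$\|v\|_n^2+2\lambda w_p(f_n)^p\le\big(4\langle\xi,v\rangle_n-\|v\|_n^2\big)+\big(2\|g-f_*\|_n^2-4\langle\xi,g-f_*\rangle_n\big)+2\lambda w_p(g)^p .$$
The first bracket is bounded by (5). Since $g$ is deterministic, the second is at most $3M^2\epsilon^2+Cu/n$ with high probability. The last term is at most $C\epsilon^2$. So for a deterministic $U=Cu^C\ge1$, with high probability,
$$\|v\|_n\le U\epsilon,\qquad w_p(f_n)\le W\doteq UK^{1/p},\qquad M\le U. \tag{6}$$

**The excess risk.** Let $R=\sqrt{3\ln n}$ and $\Omega=RB$. Fix a deterministic $T\in[1,W]$. Suppose that (6) holds and that all slopes of $f_n$ have norm at most $T$, which is automatic for $T=W$.

Then $|v(x)-v(0)|\le2T\|x\|$, so $|v(0)|\le\|v\|_n+TM\le2UT$. Since $\mathbb P\{X\notin\Omega\}\le2n^{-3}$, the complement of $\Omega$ contributes at most $CU^2T^2/n$ to $\|v\|_\mu^2$.

On $\Omega$ we have $|v|\le b\doteq4UTR$. Consider all functions $f-f_*$ that satisfy this bound on $\Omega$ and have $w_p(f)\le W$, and set them to zero outside $\Omega$. By Theorem 11, this class has entropy at most $C(RW/t)^q+\ln(1+4b/t)$ in the supremum norm. We apply Lemma 14 to it.

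If $q>2$, take $\delta=\epsilon$ and $T=W$. With high probability,
$$\|v\|_\mu^2\le Cu^C\big(\epsilon^2+R^q\epsilon^2K/n+R^2K^{2/p}/n\big).$$
This implies (4), because $p>2$ and $K/n\le\epsilon^2$.

If $q<2$, take $\delta=0$ to obtain
$$\|v\|_\mu^2\le Cu^C\Big(\epsilon^2+K^{q/p}\,T^{2-q}\,\frac{\ln n}n\Big). \tag{7}$$
For $p>2$, the choice $T=W$ again gives (4). For $p=2$, the last term in the bracket equals $\epsilon^2(T^2/K)^{1-q/2}\ln n$. If $u\ge\ln n$, or if $n$ is bounded by a constant, then $T=W$ suffices. Otherwise Lemma 8 allows $T^2=Kn^{-c}$ outside an event of probability $C/n\le Ce^{-u}$. This proves (4), and with it Theorem 1 and the upper bounds of Theorem 3. ∎

*Proof of Corollary 2.* Rescale as above and take $p=2$. Build $g$ with $C\epsilon$ in place of $\epsilon$, so that it belongs to the sieve; if $C\epsilon>1$, use only the tangent plane at $0$. Every member of the sieve has $w_2(f)^2\le2K$. Hence (5) with $\lambda=1/n$ and comparison with $g$ give (6). Now use (7) with $T=1$. ∎

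### 4.1 Steep hyperplanes

The bound (6) permits a slope of norm about $\sqrt K$. The next lemma shows that the ridge estimator stays polynomially below this.

**Lemma 8.** *Let $p=2$, $\lambda=\tau/n$ and $\mu\in\mathbb M(1,1,1)$. For large $n$, with probability at least $1-C/n$, every slope $a$ of $f_n$ satisfies $\|a\|^2\le Kn^{-c}$.*

*Proof.* Write $\lessapprox$ for an inequality up to a factor $C\ln^Cn$. We work on the event that (6) holds with $u=\ln n$ and that all $X_i$ lie in $\Omega$. Then $U\lessapprox1$. Set
$$\beta=\epsilon^{1/8},\qquad N=\beta^{-1/(2d+8)},\qquad t=\epsilon/N .$$
Thus $N$ is a small positive power of $n$, and $K=n\epsilon^2\ge\beta^{-4}$.

*Thin slabs.* Call a slab $S$ *thin* if its half-width is at most $N^4\beta$. By Lemma 12, an $N$-Lipschitz convex function can be approximated on $S\cap\Omega$ within $t/2$ by
$$\lessapprox N^{d+2}\sqrt\beta\,\epsilon^{-d/2}=K/N^2$$
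tangent planes.

Let $\mathcal G$ be the class of max-affine functions with $w_2(f)\le2W$ and $|f(0)|\le n$. It contains $f_n$. In a member of $\mathcal G$, discard the pieces that are nowhere active on $\Omega$. Keep the at most $4W^2/N^2$ remaining pieces with slope norm above $N$, and approximate the maximum of the others as above. All resulting coefficients are polynomially bounded in $n$, so rounding them gives the first bound below. The second follows from Theorem 11:
$$\mathcal H_{S\cap\Omega}(t,\mathcal G)\lessapprox K/N^2,\qquad\mathcal H_\Omega(z,\mathcal G)\lessapprox K(\epsilon/z)^q\quad(0<z\le1).$$

*Replacing a steep piece.* Let $\ell$ be a piece of $f_n$ with slope norm $T\ge\sqrt K/N$. If there is none, we are done. By optimality, $\ell$ is active at some $X_i$, where $|\ell(X_i)|\le R+\sqrt n\|v\|_n\lessapprox\sqrt K$. So the signed distance $y=\ell/T$ satisfies $|y|\lessapprox N$ on $\Omega$. Also $T\beta\ge1/(\beta N)\ge16R$ for large $n$.

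Let $h_0$ be a maximum of $m\lessapprox K/N^2$ tangent planes of $f_*$, taken at points of $\Omega$, that is within $t$ of $f_*$ on $\Omega\cap\{|y|\le\beta\}$. Tilt it by setting $h=h_0+ty/\beta$. The slopes of $h$ have norm at most $2$. Moreover $|h-f_*|\le5R$ on $\Omega$, and $|h-f_*|\le2t$ on $\Omega\cap\{|y|\le\beta\}$.

Obtain $\tilde f\in\mathcal G$ from $f_n$ by replacing $\ell$ with the pieces of $h$. Put $\tilde v=\tilde f-f_*$ and $D=f_n-\tilde f$. We claim that, on $\Omega$,

(i) $v^2-\tilde v^2\ge D^2/2-8t^2$;

(ii) if $|y|>N^4\beta$ and $D\ne0$, then $|v|\ge N^3\epsilon$.

Wherever $\tilde v$ lies between $0$ and $v$, we have $v^2-\tilde v^2\ge D^2$, so (i) holds there.

Suppose $y<-\beta$. Then $\ell<h$, so $\tilde f=\max\{f_n,h\}$. If $D\ne0$, then $v<\tilde v\le ty/\beta<0$. This gives both claims.

Suppose $y\ge-\beta$. Since $h\le\tilde f\le\max\{f_n,h\}$, either $\tilde v$ lies between $0$ and $v$, or $|\tilde v|\le|h-f_*|$. In the latter case we use the identity
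$$v^2-\tilde v^2-D^2/2=(v+\tilde v)^2/2-2\tilde v^2 .$$
For $y\le\beta$, the right side is at least $-8t^2$. For $y>\beta$, we always have $v\ge15R$. This gives (ii), and it makes the right side nonnegative when $|\tilde v|\le5R$. The claims are proved.

Comparing $f_n$ with $\tilde f$ in (1) and using (i), we get
$$\lambda(T^2-4m)\le\tfrac12\big(4\langle\xi,D\rangle_n-\|D\|_n^2\big)+8t^2 .$$

*The noise term.* Let $V\subset\mathbb R^n$ consist of those differences of two members of $\mathcal G$ that have at most $n/N^4$ nonzero coordinates outside some thin slab. This set depends only on the design. By (ii) and (6), $D\in V$ for large $n$.

Slabs cut at most $n^C$ different subsets out of the sample. Fix one thin slab $S$ for each subset that a thin slab cuts out. Group the elements of $V$ according to

- this subset,
- the balls containing the two functions in a $t$-cover of $\mathcal G$ on $S\cap\Omega$, and
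- the balls containing them in an $N\epsilon$-cover of $\mathcal G$ on $\Omega$.

Two vectors in one group differ by at most $4t$ on $S$. Off $S$, they differ by at most $4N\epsilon$, and on at most $2n/N^4$ coordinates. Their distance in $\|\cdot\|_n$ is therefore at most $7t$. Hence $\mathcal H_n(7t,V)\lessapprox KN^{-q}$. At scales $z\le7t$ we use $\mathcal H_n(z,V)\le2\mathcal H_\Omega(z/2,\mathcal G)$.

Lemma 13 at scale $7t$, with $\delta=0$ and $u=\ln n$, now shows that outside an event of probability $C/n$,
$$4\langle\xi,D\rangle_n-\|D\|_n^2\lessapprox\epsilon^2\big(N^{-q}+N^{q/2-1}\big).$$
As $\lambda=\tau\epsilon^2/K$, we obtain $T^2\lessapprox K(N^{-q}+N^{q/2-1})$. Since $0<q<2$, the lemma follows. ∎

### 4.2 Entropy of max-affine functions

It remains to prove Theorem 11. We start from the theorem of Bronshtein (1976): the class $\mathcal C$ of convex $1$-Lipschitz functions on $B$ that vanish at $0$ satisfies
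$$\mathcal H_B(t,\mathcal C)\le Ct^{-d/2}\qquad\text{for all }t>0. \tag{8}$$
Given a coarse approximation of a function, we first count the ways to specify one of its pieces.

**Lemma 9.** *Let $0<\delta\le1$ and $0<\eta\le1/2$, and let $G$ be convex and $1$-Lipschitz on $B$. Let $\Phi$ consist of the functions $\phi=G-\ell$ such that $\ell$ is affine with slope norm at most $1$, and $\min_B\phi\in[\delta,3\delta]$. Then $\Phi$ has a subset $\Phi'$ of size at most $C\delta^{-d/2}\eta^{-d-1}$ such that every $\phi\in\Phi$ satisfies $\sup_B|\ln\phi-\ln\phi'|\le3\eta$ for some $\phi'\in\Phi'$.*

*Proof.* It suffices to bound the size of any $\Phi'\subset\Phi$ whose pairwise distances in this metric exceed $3\eta$. Identify affine functions with $\mathbb R^{d+1}$, and define
$$U_\phi=\{m\text{ affine}:|m|\le\phi\text{ on }B\},\qquad S_\phi=\{x\in B:\phi(x)\le4\delta\}.$$
The sets $\phi+\eta U_\phi$ for $\phi\in\Phi'$ are disjoint, because $\ln\frac{1+\eta}{1-\eta}\le3\eta$.

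We will use that, for affine $m$,
$$|m|\le\delta\text{ on }S_\phi\quad\Longrightarrow\quad|m|\le3\phi\text{ on }B. \tag{9}$$
To see this, let $x_0$ minimize $\phi$, take $x\in B$, and set $s=\delta/\phi(x)\le1$. By convexity, $x_0+s(x-x_0)\in S_\phi$. Hence $|m(x)|\le\delta+2\delta/s\le3\phi(x)$.

By John's theorem, there are a point $z_\phi$ and a centred ellipsoid $E_\phi$ with $z_\phi+E_\phi\subset S_\phi\subset z_\phi+dE_\phi$. We count the small and the large sets $S_\phi$ separately.

First consider those $\phi$ with $\operatorname{vol}S_\phi<\delta^{d/2}$. By (9), $U_\phi$ contains every function $a^\top(x-z_\phi)+b$ with $|b|\le\delta/6$ and $a\in\frac\delta{6d}E_\phi^\circ$, where $E_\phi^\circ$ is the polar ellipsoid. Therefore
$$\operatorname{vol}U_\phi\ge c\,\delta^{d+1}/\operatorname{vol}E_\phi\ge c\,\delta^{1+d/2}.$$
Every member of $\phi+\eta U_\phi$ has the form $G-\ell$, where $\ell$ has slope norm at most $C$ and $\min_B(G-\ell)\in[0,5\delta]$. For each slope, this confines the intercept to an interval of length $5\delta$. So the disjoint sets lie in a region of volume at most $C\delta$, which gives the required count.

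Next consider those $\phi$ with $\operatorname{vol}S_\phi\ge\delta^{d/2}$. The *core* $z_\phi+E_\phi/2\subset B$ then has volume at least $c\delta^{d/2}$. It is enough to show that each $x\in B$ lies in at most $C\eta^{-d-1}$ cores.

Suppose $x$ lies in the cores of $\phi$ and $\phi'$. The affine function $m=4\delta+\phi'-\phi$ is nonnegative on $z_\phi+E_\phi$, and $m(x)\le8\delta$. It follows that $m(z_\phi)\le16\delta$, and that $|m|\le16(d+1)\delta$ on $S_\phi$. By (9), $|\phi'-\phi|\le C\phi$. By symmetry, also $\phi\le C\phi'$.

Fix one $\phi$ whose core contains $x$. For all $\phi'$ whose cores contain $x$, the disjoint sets $\phi'+\eta U_{\phi'}$ lie in $\phi+CU_\phi$, and each contains a translate of $c\eta U_\phi$. Comparing volumes completes the proof. ∎

Rounding the coefficients of $k$ pieces to accuracy $t$ costs order $k\ln(1/t)$ in entropy. The next bound is only of order $k$ at the scale $t=k^{-2/d}$.

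**Lemma 10.** *Let $\mathcal C_k$ be the class of max-affine functions with at most $k$ pieces, slope norms at most $1$, and $f(0)=0$. Then for all $t>0$,*
$$\mathcal H_B(t,\mathcal C_k)\le Ck\ln\big(1+t^{-d/2}/k\big).$$

*Proof.* Put $\delta=k^{-2/d}$. For $t\ge\delta$ the claim follows from (8), so let $t<\delta$. Take a $\delta$-cover of $\mathcal C$ with at most $e^{Ck}$ centres, all in $\mathcal C$. Fix a centre $g$ and set $G=g+2\delta$. If $f\in\mathcal C_k$ is within $\delta$ of $g$, then on $B$ the function $G-f$ takes values in $[\delta,3\delta]$ and is the minimum of at most $k$ members of $\Phi$.

Replace each of these members by its approximation from Lemma 9, with $\eta=t/(18\delta)$. The minimum changes by at most $3\delta(e^{3\eta}-1)\le t$. Since $|\Phi'|\le Ck\eta^{-d-1}$, there are at most $(eC\eta^{-d-1})^k$ subsets of $\Phi'$ with at most $k$ elements. The total entropy is thus at most $Ck(1+\ln(\delta/t))$. ∎

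**Theorem 11.** *Let $\mathcal F_p$ be the class of max-affine functions with $w_p(f)\le1$ and $f(0)=0$. Then for all $R,t>0$,*
$$\mathcal H_{RB}(t,\mathcal F_p)\le C(R/t)^q .$$
*Furthermore, the entropy of $\mathcal F_p$ under $\|\cdot\|_\omega$ is at most $Ct^{-q}$.*

*Proof.* By scaling, take $R=1$. We may assume $t<1$, as otherwise the zero function is a cover. Let $J$ be the least integer with $2^{Jp}\ge t^{-q}$. The definition of $q$ gives $(2^{-J}/t)^{d/2}\le t^{-q}\le2^{Jp}$.

Discard the pieces of $f$ that are nowhere active on $B$. For $0\le j<J$, let $f_j$ be the maximum of the pieces with slope norm in $(2^{-j-1},2^{-j}]$. There are at most $2^{(j+1)p}$ of them. Let $f_J$ be the maximum of the rest. It suffices to approximate each $f_j$ within $t$.

Each nonempty group has $f_j(0)\in[-2,0]$. Recording which groups are empty, and these values within $t/2$, costs at most $(J+1)\ln(C/t)\le Ct^{-q}$. To approximate $f_j-f_j(0)$ within $t/2$, multiply it by $2^j$ and use Lemma 10 for $j<J$, or (8) for $j=J$. The total cost is at most
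$$C\sum_{j<J}2^{jp}(J-j)+C2^{Jp}\le Ct^{-q}.$$

For the weighted norm, split $\mathbb R^d$ into $B$ (indexed by $j=0$) and the shells $2^jB\setminus2^{j-1}B$ for $j\ge1$. On the $j$-th part, use a cover of radius $4^{j-1}t$. For $2^j\ge4/t$ this cover is the zero function alone. The entropies sum to at most $C\sum_j(2^jt)^{-q}\le Ct^{-q}$. ∎

## 5 Conclusion

The quadratic slope penalty of linear regression, with a weight of the same order, makes unrestricted max-affine least squares minimax optimal in every dimension. No other power of the slope norm does this.

Our results concern global minimizers of (1), which is a nonconvex problem, and we make no computational claim. They also assume that the regression function is convex. In a fixed dimension, Theorem 3 leaves open the boundary power $p=2d/(d-4)$ and the interval $2-\frac8{d(d+3)}\le p<2$.

## Appendix A. Auxiliary results

The first lemma is the approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975), written for boxes. A *tangent plane* of $f$ at $x$ is a function $f(x)+a^\top(\cdot-x)$ with $a\in\partial f(x)$.

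**Lemma 12.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $s$-Lipschitz. Let $A$ be a nonempty subset of a rectangular box, of any orientation, with sides $l_1,\dots,l_d$. For every $t>0$, there are at most $C\prod_j(1+\sqrt{sl_j/t})$ tangent planes at points of $A$ whose maximum is at least $f-t$ on $A$.*

*Proof.* Align the axes with the box and multiply the $j$-th coordinate by $\sqrt{s/l_j}$. Then the $j$-th coordinates of both the points and the subgradients range over intervals of length at most $2\sqrt{sl_j}$.

Choose a maximal family of pairs $(x',a')$, with $x'\in A$ and $a'\in\partial f(x')$, whose sums $x'+a'$ are $\sqrt t$-separated. A volume comparison gives the stated bound on its size. For any pair $(x,a)$ of this kind, some chosen pair satisfies
$$f(x)-f(x')-a'^\top(x-x')\le(a-a')^\top(x-x')\le\tfrac14\|x+a-x'-a'\|^2\le t.\qquad∎$$

The next lemma is a fixed design form of the chaining bounds of Liang et al. (2015) and Balázs et al. (2016).

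**Lemma 13.** *Let $\xi_1,\dots,\xi_n$ be independent with $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$ for all $t$. Let $V\subset\mathbb R^n$ be bounded, and put $H(t)=\mathcal H_n(t,V)$. For any scale $r>0$, any $\delta\in[0,r]$ and any $u\ge1$, with probability at least $1-Ce^{-u}$,*
$$\sup_{v\in V}\big\{4\langle\xi,v\rangle_n-\|v\|_n^2\big\}\le C\Big(\frac{H(r)+u}n+r^2+\delta+\frac1{\sqrt n}\int_\delta^r\sqrt{H(t)}\,dt\Big).$$

*Proof.* Let $v'$ be the centre nearest to $v$ in a minimal $r$-cover. Then $\|v\|_n^2\ge\|v'\|_n^2/2-r^2$. The variable $\Gamma(v')=4\langle\xi,v'\rangle_n-\|v'\|_n^2/2$ satisfies $\mathbb Ee^{n\Gamma(v')/16}\le1$. So its maximum over the centres is at most $16(H(r)+u)/n$, except with probability $e^{-u}$.

To bound $\langle\xi,v-v'\rangle_n$, connect $v'$ to $v$ through covers at the scales $r_j=2^{-j}r\ge2\delta$, $j\ge1$. At level $j$ there are at most $e^{2H(r_j)}$ links, each of norm at most $3r_j$. Except with probability $e^{-u-j}$, all of them contribute at most $Cr_j\sqrt{(H(r_j)+u+j)/n}$. These bounds sum to at most
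$$\frac C{\sqrt n}\int_\delta^r\sqrt{H(t)}\,dt+Cr\sqrt{u/n}.$$
The remainder after the last level is at most $4\delta\|\xi\|_n\le C\delta(1+\sqrt{u/n})$, except with probability $e^{-u}$. Finally, $r\sqrt{u/n}\le r^2+u/n$. ∎

The last lemma compares the two squared norms level by level.

**Lemma 14.** *Let $\mathcal V$ be a fixed class of functions bounded by $b$, with entropy $H(t)$ in the supremum norm. For any $\delta\in[0,b]$ and $u\ge1$, with probability at least $1-e^{-u}$, all $v\in\mathcal V$ satisfy*
$$\|v\|_\mu^2\le C\Big(\|v\|_n^2+\delta^2+\frac{b^2u}n+\frac1n\int_\delta^btH(t)\,dt\Big).$$

*Proof.* Let $P$ and $P_n$ be the design distribution and its empirical version, and let $t_j=2^{-j}b$ for $j\ge0$. For each centre $v'$ of a minimal $t_j$-cover, put $A=\{|v'|>2t_j\}$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-e^{-u}$, all these sets satisfy
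$$P(A)\le2P_n(A)+8\big(H(t_j)+u+j+1\big)/n .$$
If $v$ is within $t_j$ of $v'$, then $\{|v|>3t_j\}\subset A\subset\{|v|>t_j\}$. Multiply the displayed inequality by $t_j^2$ and sum over $t_j\ge2\delta$. The claim follows from $t_j^2H(t_j)\le C\int_{t_j/2}^{t_j}tH(t)\,dt$ and the pointwise inequalities
$$v^2\le144\delta^2+36\sum_{t_j\ge2\delta}t_j^2\,\mathbb I\{|v|>3t_j\},\qquad\sum_jt_j^2\,\mathbb I\{|v|>t_j\}\le\tfrac43v^2.\qquad∎$$
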